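# A Short Proof of the Easy-to-Check Conditions for Effective Scenarios in Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Bayraksan gave sufficient conditions for a scenario to be effective or ineffective in distributionally robust optimization over a Wasserstein ball. Their setting is a convex problem with finitely many scenarios, positive nominal probabilities, and a metric transportation cost. We give a short proof of their two main theorems under the same assumptions. One optimal dual multiplier restricts all optimal transportation plans at once. The conditions for effectiveness then follow from a single budget inequality, and those for ineffectiveness from the triangle inequality and an averaging argument. The proof uses no subdifferentials, shadow prices, or exchanges of probability mass, and it does not distinguish unique from multiple dual optima. We also recover their corollary that the conditions classify every scenario when the optimal multiplier is not unique.

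**Keywords:** Distributionally robust optimization, Wasserstein distance, effective scenarios, complementary slackness

## 1 Introduction

Distributionally Robust Optimization (DRO) selects a decision with the smallest worst-case expected cost over an ambiguity set of distributions; see [7] for a survey. A common ambiguity set is a Wasserstein ball around a nominal distribution, and we call the resulting problem DRO-W. Its duality theory and worst-case distributions are studied in [4, 6], among other works.

Rahimian, Bayraksan, and Homem-de-Mello [8] call a set of scenarios *effective* if forcing its probability to zero lowers the optimal value. They gave tests for this property under the total variation distance and extended them to multistage problems in [9]. The notion has also been used for scenario reduction [1].

Zhou and Bayraksan [10] obtained such tests for convex DRO-W on a finite scenario set, with positive nominal probabilities and a metric transportation cost. Their tests, restated below as Theorems 1 and 2, need only one optimal decision and one primal–dual solution of the worst-case problem. Their proof, the only one we know of, passes through six lemmas and eleven propositions. Much of it tracks how a classification of the scenarios changes as the dual multiplier ranges over its optimal interval.

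This paper proves both theorems in full from one proposition and two short lemmas. The only optimization theorem quoted is strong duality for linear programs. Three observations shorten the argument.

1. Complementary slackness holds between *every* primal optimum and *every* dual optimum. A single multiplier therefore gives information about all worst-case distributions.
2. A worst-case distribution that omits a scenario forces one budget inequality. Each of the three conditions for effectiveness contradicts it.
3. The delicate condition for ineffectiveness says that one optimal plan sends all mass to the highest-cost admissible destinations. Every other optimal plan has the same value, so it must do the same.

The tools are classical. Lemma 1 is a finite case of the optimality conditions of Blanchet and Murthy [4, Theorem 1]; see also [6]. Lemma 2 condenses Lemmas 2–4 of [10], and is a form of the familiar transitivity of the transport relation for distance costs [e.g., 3]. Proposition 1 restates Propositions 1–2 of [10], and we prove it by the descent argument behind Danskin's theorem [5]. The idea of counting the budget is also from [10]. Our contribution is the shorter route through these ingredients, all of which are proved below.

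Section 2 fixes the setting, and Section 3 relates effectiveness to worst-case probabilities. Section 4 states and proves the main theorems. Section 5 compares the two proofs, and Section 6 concludes.

## 2 Setting, Notation, and Background

### 2.1 Problem Class

Let $\Omega=\{1,\dots,n\}$ be the scenario set, and let $\mathcal X\subset\mathbb R^d$ be nonempty, convex, and compact. Each cost function $h_i$, $i\in\Omega$, is real-valued and convex on an open set containing $\mathcal X$. Given a nonempty compact set $\mathcal P$ of probability vectors on $\Omega$, the DRO problem is

$$
\min_{x\in\mathcal X}\Big\{f(x):=\max_{\mathbf p\in\mathcal P}\mathbb E_{\mathbf p}[\mathbf h(x)]\Big\},
\qquad \mathbb E_{\mathbf p}[\mathbf h(x)]:=\sum_{i\in\Omega}p_ih_i(x). \tag{1}
$$

Throughout, $x^*$ is a fixed optimal solution of (1), $v:=f(x^*)$, and $h_i^*:=h_i(x^*)$. The set of *worst-case distributions* is

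$$
\mathbb P^*:=\{\mathbf p\in\mathcal P:\mathbb E_{\mathbf p}[\mathbf h(x^*)]=v\}.
$$

For $\mathcal F\subseteq\Omega$, we write $p(\mathcal F):=\sum_{i\in\mathcal F}p_i$.

### 2.2 Background on DRO-W

Let $\mathbf q$ be a nominal distribution with all $q_i>0$, let $c_{ij}$ be a metric on $\Omega$, and let $\rho>0$ be the transportation budget. A *plan* is a matrix $\boldsymbol\gamma\ge0$ such that

$$
\sum_{j}\gamma_{ij}=q_i\quad\text{for all } i\in\Omega,\qquad C(\boldsymbol\gamma):=\sum_{i,j}c_{ij}\gamma_{ij}\le\rho .
$$

Its *distribution* is given by $p_j=\sum_i\gamma_{ij}$. In DRO-W, $\mathcal P$ is the set of distributions of plans, that is, the Wasserstein ball of radius $\rho$ around $\mathbf q$. This set is compact and contains $\mathbf q$. Hence

$$
v=\max\Big\{\sum_{i,j}\gamma_{ij}h_j^*:\ \boldsymbol\gamma\text{ is a plan}\Big\}, \tag{2}
$$

and $\mathbb P^*$ consists exactly of the distributions of the optimal plans in (2).

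If a linear program has an optimal solution, then so does its dual, and their values agree [2, Theorem 4.4]. The dual of (2) minimizes $\rho\lambda+\sum_iq_i\beta_i$ subject to $\lambda\ge0$ and $\beta_i\ge h_j^*-\lambda c_{ij}$ for all $i,j$. Therefore

$$
v=\min_{\lambda\ge0}\Big\{\rho\lambda+\sum_iq_i\beta_i(\lambda)\Big\},\qquad \beta_i(\lambda):=\max_{j\in\Omega}\{h_j^*-\lambda c_{ij}\}. \tag{3}
$$

Let $\Lambda^*$ be the set of minimizers in (3). The dual in [10] has additional variables $\alpha_j\le-h_j^*$. These can be set to their upper bounds, so it has the same set $\Lambda^*$.

### 2.3 Background on Effective Scenarios

For $\mathcal F\subseteq\Omega$, define

$$
\mathcal P^{\mathcal A}(\mathcal F):=\{\mathbf p\in\mathcal P:p(\mathcal F)=0\},\qquad
f^{\mathcal A}(x;\mathcal F):=\max_{\mathbf p\in\mathcal P^{\mathcal A}(\mathcal F)}\mathbb E_{\mathbf p}[\mathbf h(x)],
$$

where a maximum over the empty set is $-\infty$. Clearly $f^{\mathcal A}(\cdot\,;\mathcal F)\le f$.

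**Definition 1** ([8]). The set $\mathcal F$ is *effective* if $\min_{x\in\mathcal X}f^{\mathcal A}(x;\mathcal F)<v$, and *ineffective* if this minimum equals $v$. A scenario $j$ is effective or ineffective when $\{j\}$ is.

## 3 Effective Scenarios in General Ambiguity Sets

The first step does not use the Wasserstein structure.

**Proposition 1.** *Consider problem (1) under the assumptions of Section 2.1, and let $\mathcal F\subseteq\Omega$.*

*(i) If $p(\mathcal F)>0$ for every $\mathbf p\in\mathbb P^*$, then $\mathcal F$ is effective.*

*(ii) If $p(\mathcal F)=0$ for every $\mathbf p\in\mathbb P^*$, then $\mathcal F$ is ineffective.*

*Proof.* (i) The set $\mathcal P^{\mathcal A}(\mathcal F)$ is compact, possibly empty, and disjoint from $\mathbb P^*$. Thus $f^{\mathcal A}(x^*;\mathcal F)<v$.

(ii) Suppose that $f^{\mathcal A}(x;\mathcal F)<v$ for some $x\in\mathcal X$. For $\mathbf p\in\mathcal P$, put

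$$
a(\mathbf p):=\mathbb E_{\mathbf p}[\mathbf h(x^*)]-v\le0,\qquad b(\mathbf p):=\mathbb E_{\mathbf p}[\mathbf h(x)]-v .
$$

If $a(\mathbf p)=0$, then $\mathbf p\in\mathbb P^*\subseteq\mathcal P^{\mathcal A}(\mathcal F)$, so $b(\mathbf p)<0$. Thus $a<0$ on the compact set $K:=\{\mathbf p\in\mathcal P:b(\mathbf p)\ge0\}$. It follows that $(1-t)a+tb<0$ on $K$ for some small $t\in(0,1)$. The same inequality holds on $\mathcal P\setminus K$, where $a\le0$ and $b<0$. By convexity of the cost functions,

$$
f\big((1-t)x^*+tx\big)-v\le\max_{\mathbf p\in\mathcal P}\{(1-t)a(\mathbf p)+tb(\mathbf p)\}<0,
$$

which contradicts the optimality of $x^*$. □

## 4 Effective Scenarios in DRO-W

From now on, we work with DRO-W under the assumptions of Sections 2.1 and 2.2, and we fix an arbitrary $\lambda^*\in\Lambda^*$.

### 4.1 Categories of Scenarios

The *admissible destinations* of scenario $i$ form the nonempty set

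$$
\mathcal A(i):=\arg\max_{j\in\Omega}\{h_j^*-\lambda^*c_{ij}\}.
$$

As in [10], we partition $\Omega$ into three categories:

- $\Omega_N$ consists of the scenarios that belong to no $\mathcal A(i)$;
- $\Omega_U$ consists of the scenarios $j$ such that $\mathcal A(i)=\{j\}$ for some $i$;
- $\Omega_M$ consists of the remaining scenarios.

If $i\notin\Omega_U$, then $\mathcal A(i)\setminus\{i\}$ is nonempty, and we set $\underline c_i:=\min_{k\in\mathcal A(i)\setminus\{i\}}c_{ik}>0$.

### 4.2 Easy-to-Check Conditions

The following are Theorems 1 and 2 of [10].

**Theorem 1** (Effective scenarios). *Consider DRO-W as in Sections 2.1–2.2, with any optimal $x^*$ and any $\lambda^*\in\Lambda^*$. Each of the following conditions implies that scenario $j$ is effective:*

*(i) $\rho<q_jc_{jk}$ for all $k\ne j$;*

*(ii) $j\in\Omega_U$;*

*(iii) $j\in\Omega_M$ and $\rho-\sum_{i\in\Omega_N}q_i\underline c_i<q_j\underline c_j$.*

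**Theorem 2** (Ineffective scenarios). *In the setting of Theorem 1, let $\boldsymbol\gamma^*$ be any optimal plan, with distribution $\mathbf p^*$. Each of the following conditions implies that scenario $j$ is ineffective:*

*(i) $j\in\Omega_N$;*

*(ii) $j\in\Omega_M$, $p^*(\Omega_M)=0$, and every $i\in\Omega_M\cup\Omega_N$ satisfies at least one of the following:*

- *(a) $\mathcal A(i)\setminus\{i\}$ is a singleton;*
- *(b) $h_k^*$ is the same for all $k\in\mathcal A(i)\setminus\{i\}$;*
- *(c) $\gamma^*_{ik}=0$ for every $k\in\mathcal A(i)$ with $h_k^*<\max_{l\in\mathcal A(i)}h_l^*$.*

*Moreover, any set of scenarios each satisfying (i) or (ii) is ineffective.*

### 4.3 Results for a Fixed $\lambda^*$

The first lemma applies to all optimal plans, however they were obtained. For this reason, the proofs of Theorems 1 and 2 never need a second multiplier.

**Lemma 1.** *Every optimal plan $\boldsymbol\gamma$ satisfies $\gamma_{ij}=0$ whenever $j\notin\mathcal A(i)$. If $\lambda^*>0$, it also satisfies $C(\boldsymbol\gamma)=\rho$.*

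*Proof.* Subtracting (2) from (3) and using $q_i=\sum_j\gamma_{ij}$ gives

$$
0=\lambda^*\big(\rho-C(\boldsymbol\gamma)\big)+\sum_{i,j}\gamma_{ij}\big(\beta_i(\lambda^*)-h_j^*+\lambda^*c_{ij}\big).
$$

Every term is nonnegative, so every term vanishes. □

The second lemma is the only place where the triangle inequality is used.

**Lemma 2.** *The admissible destinations have the following properties.*

*(i) If $j\in\mathcal A(i)$, then $j\in\mathcal A(j)\subseteq\mathcal A(i)$.*

*(ii) If $j\in\Omega_U$, then $\mathcal A(j)=\{j\}$.*

*(iii) If $\lambda^*>0$ and $j$ maximizes $h^*$ over $\mathcal A(i)$, then $j\in\Omega_U$.*

*Proof.* (i) For any $k\in\mathcal A(j)$,

$$
h_k^*-\lambda^*c_{ik}\ \ge\ (h_k^*-\lambda^*c_{jk})-\lambda^*c_{ij}\ \ge\ h_j^*-\lambda^*c_{ij}=\beta_i(\lambda^*).
$$

The left side is at most $\beta_i(\lambda^*)$, so equality holds throughout. This gives $k\in\mathcal A(i)$ and $j\in\mathcal A(j)$.

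(ii) Apply (i) to an $i$ with $\mathcal A(i)=\{j\}$.

(iii) Any $k\in\mathcal A(j)$ lies in $\mathcal A(i)$ by (i), so $h_j^*\le h_k^*-\lambda^*c_{jk}\le h_j^*-\lambda^*c_{jk}$. This forces $k=j$, and hence $\mathcal A(j)=\{j\}$. □

### 4.4 Proof of Main Results

*Proof of Theorem 1.* Suppose that $j$ is not effective. By Proposition 1(i), some optimal plan sends no mass to $j$. By Lemma 1, this plan sends the whole mass $q_i>0$ of each scenario $i$ into $\mathcal A(i)\setminus\{j\}$. All these sets are therefore nonempty, which rules out (ii). Moreover, since the plan respects the budget,

$$
\rho\ \ge\ \sum_{i\in\Omega}q_i\min_{k\in\mathcal A(i)\setminus\{j\}}c_{ik}. \tag{4}
$$

The term with $i=j$ is $q_j\underline c_j$, which equals $q_jc_{jk}$ for some $k\neq j$. This rules out (i). Each term with $i\in\Omega_N$ is at least $q_i\underline c_i$, because $i\notin\mathcal A(i)$. So if $j\in\Omega_M$, then (4) gives $\rho\ge q_j\underline c_j+\sum_{i\in\Omega_N}q_i\underline c_i$, which rules out (iii). □

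*Proof of Theorem 2.* We show that no optimal plan sends mass to a scenario satisfying (i) or (ii). Proposition 1(ii) then gives all the conclusions, including the one about sets. For (i), this is immediate from Lemma 1.

Assume (ii). If $\lambda^*=0$, every $\mathcal A(i)$ equals $\arg\max_k h_k^*$. Since $\Omega_M\neq\varnothing$, this common set is $\Omega_M$, and Lemma 1 gives $p^*(\Omega_M)=1$, a contradiction. Hence $\lambda^*>0$.

Put $H_i:=\max_{k\in\mathcal A(i)}h_k^*$. We claim that

$$
\gamma^*_{ik}>0\quad\Longrightarrow\quad h_k^*=H_i. \tag{5}
$$

Let $\gamma^*_{ik}>0$, so that $k\in\mathcal A(i)$. If $i\in\Omega_U$, then (5) follows from Lemma 2(ii). If $i$ satisfies (c), then (5) holds by hypothesis. Otherwise, $i\in\Omega_M\cup\Omega_N$ and $h^*$ is constant on $\mathcal A(i)\setminus\{i\}$, by (a) or (b). In that case $p_i^*=0$, so $k\ne i$. Also $h_k^*\ge h_k^*-\lambda^*c_{ik}\ge h_i^*$. Thus $h_k^*=H_i$, proving (5).

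By (5), $v=\sum_iq_iH_i$. Consequently, every optimal plan $\boldsymbol\gamma$ satisfies

$$
\sum_{i,k}\gamma_{ik}(H_i-h_k^*)=\sum_iq_iH_i-v=0 .
$$

Each term on the left is nonnegative by Lemma 1. Hence $\gamma_{ik}>0$ only if $k$ maximizes $h^*$ over $\mathcal A(i)$. Such a $k$ lies in $\Omega_U$ by Lemma 2(iii), so $\boldsymbol\gamma$ sends no mass to $\Omega_M$. □

### 4.5 Discussion

Theorems 1 and 2 are now proved. In [10], the analysis of multiple dual optima also yields the following corollary. It too has a direct proof, based on the standard fact that a larger multiplier selects nearer destinations [cf. 6].

**Corollary 1** ([10, Corollary 1]). *If $\Lambda^*$ is not a singleton, then Theorems 1 and 2, applied with any $\lambda^*\in\Lambda^*$ and any optimal plan $\boldsymbol\gamma^*$, classify every scenario.*

*Proof.* Only the scenarios in $\Omega_M$ need attention. Take $\mu\in\Lambda^*\setminus\{\lambda^*\}$. Suppose that $\gamma^*_{ik}>0$ and $l\in\mathcal A(i)$. Lemma 1, applied to both multipliers, gives

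$$
\lambda^*(c_{il}-c_{ik})=h_l^*-h_k^*\le\mu(c_{il}-c_{ik}). \tag{6}
$$

If $\mu<\lambda^*$, then (6) gives $c_{il}\le c_{ik}$ and $h_l^*\le h_k^*$. Thus (c) holds for every $i$, and $p^*(\Omega_M)=0$ by Lemma 2(iii). Theorem 2(ii) applies to all of $\Omega_M$.

If $\mu>\lambda^*$, then (6) shows that $k$ is a nearest point to $i$ in $\mathcal A(i)$. For $i\in\Omega_N$, this means $c_{ik}=\underline c_i$. For $i\notin\Omega_N$, it means $c_{ik}=0$, since $i\in\mathcal A(i)$ by Lemma 2(i). As $\mu>0$, Lemma 1 gives $\rho=C(\boldsymbol\gamma^*)=\sum_{i\in\Omega_N}q_i\underline c_i$. Theorem 1(iii) applies to all of $\Omega_M$. □

The proof of Theorem 1 also gives a stronger test: scenario $j$ is effective whenever (4) fails, with $\min\varnothing=+\infty$. The next example shows that the improvement can be strict.

**Example 1.** Let $n=3$, $c_{ij}=|i-j|$, $q_i=1/3$, and $\rho=3/4$, with constant costs $(h_1,h_2,h_3)=(0,2,3)$. The objective in (3) has one-sided slopes $-1/4$ and $5/12$ at $\lambda=1$, so $\Lambda^*=\{1\}$. Here $\mathcal A(1)=\mathcal A(2)=\{2,3\}$ and $\mathcal A(3)=\{3\}$. Thus $\Omega_N=\{1\}$, $\Omega_M=\{2\}$, and $\underline c_1=\underline c_2=1$. No condition of Theorem 1 holds for $j=2$. However, the right side of (4) equals $1>\rho$, so scenario 2 is effective.

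## 5 Comparison with the Original Proof

Table 1 lists what replaces each part of the original argument.

| Step | Proof in [10] | Present proof |
|---|---|---|
| From worst-case probabilities to effectiveness | Propositions 1–2, using subdifferential calculus | Proposition 1, using one line segment |
| Structure of the destinations | Lemmas 1–4 | Lemmas 1–2 |
| Positive worst-case probability | Propositions 5 and 7, and a separate argument for Theorem 1(i) | Inequality (4) |
| Zero worst-case probability | Propositions 4 and 6, using exchanges of mass | Lemma 1 and $v=\sum_iq_iH_i$ |
| Multiple dual optima | Lemmas 5–6 and Propositions 8–12, using shadow prices | Not needed |

Table 1: The two proofs of Theorems 1 and 2.

The largest saving is in the last row. In [10], the conclusions of complementary slackness are stated for the primal solutions at a given $\lambda^*$ and are then carried across $\Lambda^*$. Since the optimal plans in (2) do not depend on a multiplier, this second stage can be omitted.

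The shorter proof also shows where the assumptions enter. Symmetry of $c$ is never used. Theorems 1 and 2(i) do not use Lemma 2, so they remain valid for any nonnegative transportation cost with $c_{ii}=0$. This includes powers of a metric, and hence Wasserstein balls of any finite order.

## 6 Conclusion and Future Research

For convex DRO-W with finitely many scenarios, positive nominal probabilities, and a metric transportation cost, the conditions of [10] follow from complementary slackness at one multiplier, a budget inequality, and an averaging argument. They remain sufficient conditions only. In particular, Proposition 1 does not decide a scenario whose probability is zero in some worst-case distributions and positive in others. Inexpensive tests for that case, and extensions to continuous scenario sets, are natural next steps.
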